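\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Uniqueness Proof for the Boundary Equation\\ in Anscombe's Model with a Symmetric Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Anscombe's model for sequential clinical trials, the time at which to end the trial is computed from a non-linear integral equation. For a non-degenerate symmetric prior with finite first moment, Jobj\"ornsson and Christensen showed that a continuous solution which defines an optimal stopping rule is the only continuous solution. Their proof follows the standard scheme, in which four steps use four different hitting times. We give a proof with one hitting time. The two boundaries are compared at a deterministic time, and the comparison needs only the Markov property and the positivity of the normal density.

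A separate argument shows that, for the same priors, every continuous solution defines an optimal rule. The optimality assumption can therefore be removed from the theorem. The existence of a solution is not addressed.
\end{abstract}

\section{Introduction}
\citet{Anscombe} proposed to judge a sequential comparison of two treatments by its consequences for a fixed population of patients. While the trial lasts, half of the participants receive the worse treatment. Once it ends, everyone who remains receives the treatment that appears to be better. \citet{JC} studied the continuous time version of this problem for general priors on the treatment difference. For symmetric priors they characterised the optimal boundary, assumed to be sufficiently regular, as the unique continuous solution of an integral equation. This is their Theorem 2.3, and it is what justifies computing the boundary from the equation.

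The purpose of this paper is to prove that theorem more simply. At any given time, one of two symmetric stopping regions contains the other. The difference between the corresponding integrands thus has a sign which depends on time alone, and two solutions can be compared without following the process to either boundary.

We recall the model in standardised units. Time $r\in[0,1]$ is the fraction of the population enrolled so far, and the accumulated response difference $(S_r)$ is a Brownian motion with unit volatility and unknown drift $\delta$. Stopping at $\rho$ and selecting treatment $D\in\{-1,1\}$ yields the utility $\delta(1-\rho)D$. Throughout, the prior $\xi$ for $\delta$ is symmetric, has a finite first moment, and is non-degenerate in the sense that $\xi(\{0\})<1$. Write $L_\delta(r,y)=\exp(\delta y-\delta^2r/2)$ for the likelihood ratio against drift zero, and put
\begin{equation}\label{eq:h}
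 h(r,y)=\int\delta L_\delta(r,y)\,\xi(\dd\delta)
 =2\int_0^\infty\delta e^{-\delta^2r/2}\sinh(\delta y)\,\xi(\dd\delta).
\end{equation}
For $r>0$, the function $h(r,\cdot)$ is finite, odd and strictly increasing. Under the driftless measure, the expected utility is $\E[(1-\rho)D\,h(\rho,S_\rho)]$. The best $D$ is the sign of $h$, which leaves the stopping problem
\begin{equation}\label{eq:problem}
 \sup_{r\le\rho\le1}\E_{(r,y)}\big[G(\rho,S_\rho)\big],\qquad G(r,y)=(1-r)|h(r,y)|.
\end{equation}
Under $\E_{(r,y)}$, the process $S$ is a standard Brownian motion with $S_r=y$. By a \emph{state} we mean the origin $(0,0)$ or a point of $(0,1]\times\R$.

A continuous function $c:[0,1]\to\R$ will be called a \emph{solution} if
\begin{equation}\label{eq:integral}
 (1-r)h(r,c(r))=\int_r^1\E_{(r,c(r))}\Big[|h(u,S_u)|\,\I\big(|S_u|\ge c(u)\big)\Big]\,\dd u,
 \qquad 0\le r\le1,
\end{equation}
where infinite values are permitted at $r=0$. It is called \emph{optimal} if the rule
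\[
 \rho_c=\inf\{u\ge r:|S_u|\ge c(u)\}\wedge1
\]
attains the supremum in \eqref{eq:problem} from every state. The theorem in question says that an optimal solution is the only solution. Non-degeneracy is necessary here, since $h=0$ for the point mass at zero, and then every $c$ solves \eqref{eq:integral}.

After a review of earlier proofs, Section \ref{sec:unique} gives the complete proof of the theorem. Section \ref{sec:normal} notes that it also covers the equation used for conjugate normal priors. Section \ref{sec:verify} removes the optimality assumption. The appendices belong to that extension and are not used in Sections \ref{sec:unique} and \ref{sec:normal}. In Section \ref{sec:discussion} we compare our argument with the standard one and describe its limitations.

\subsection{Related literature}
\citet{CP} treated Anscombe's problem with a normal prior as a free-boundary problem. Equations of the type \eqref{eq:integral} are best known from the pricing of the American put, where they were derived by \citet{Kim}, \citet{Jacka} and \citet{CJM}. The method for showing that such an equation, imposed only on the boundary, has a unique solution goes back to \citet{PP} and \citet{Peskir}. It has four steps. The value function of a rival solution is first shown to equal the reward on the rival stopping region, and then to lie below the true value function. The two inclusions between the stopping regions are then established in turn. Many applications are collected in \citet{PS}, and \citet{DM} is a later example.

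The most economical versions known to us are those of \citet[Theorem 3.5]{CS} and \citet[Lemma 2.2 and Theorem 2.5]{CCMS}, which work with potentials and the strong Markov property in place of local time calculus. The proof in \citet{JC} is of this kind. All three retain the four steps. We take the use of potentials from these papers, and our Lemma \ref{lem:reward} is the present case of Lemma 2.2 in \citet{CCMS}. Our simplification lies in the comparison that follows it. A different route to uniqueness is taken by \citet{CF}, but it concerns another equation, of Fredholm type.

\section{Uniqueness for symmetric prior distributions}\label{sec:unique}
For a Borel function $f$ with $|f|\le2|h|$, define
\[
 Uf(r,y)=\E_{(r,y)}\left[\int_r^1f(u,S_u)\,\dd u\right].
\]
Since $\E_{(r,y)}[L_\delta(u,S_u)]=L_\delta(r,y)$, Fubini's theorem gives, at every state,
\[
 U|h|\le\int|\delta|L_\delta\,\xi(\dd\delta)<\infty,\qquad Uh=(1-r)h.
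\]
Splitting the time integral at a stopping time $\rho\in[r,1]$ and using the strong Markov property, we get
\begin{equation}\label{eq:markov}
 Uf(r,y)=\E_{(r,y)}\left[\int_r^\rho f(u,S_u)\,\dd u+Uf(\rho,S_\rho)\right].
\end{equation}

\subsection{The expected reward of a solution}
Let $c$ be a solution. For $r<1$ the right side of \eqref{eq:integral} is positive, so $c(r)>0$. Put
\[
 f_c(r,y)=|h(r,y)|\,\I\big(|y|\ge c(r)\big),\qquad V_c=Uf_c.
\]
Both $V_c$ and $G$ are even in $y$ and vanish at time $1$, and \eqref{eq:integral} says that they agree where $|y|=c(r)$. Hence \eqref{eq:markov}, applied at $\sigma=\inf\{u\ge r:|S_u|=c(u)\}\wedge1$, reads
\[
 V_c(r,y)=\E_{(r,y)}\left[\int_r^\sigma f_c(u,S_u)\,\dd u+G(\sigma,S_\sigma)\right].
\]
If $|y|<c(r)$, then $\sigma=\rho_c$ and the integral vanishes. If $y\ge c(r)$, then $\rho_c=r$, and up to time $\sigma$ the path stays on or above $c$, where $f_c=h$ and $G=Uh$. By \eqref{eq:markov}, the right side is then $Uh(r,y)=G(r,y)$. The case $y\le-c(r)$ is symmetric. This proves the following.

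\begin{lemma}\label{lem:reward}
If $c$ is a solution, then $V_c(r,y)=\E_{(r,y)}[G(\rho_c,S_{\rho_c})]$ at every state.
\end{lemma}

\subsection{Comparison at a fixed time}\label{subsec:compare}
Let $b$ be an optimal solution, let $c$ be any solution, and set $\Delta=V_b-V_c$. By Lemma \ref{lem:reward}, $\Delta$ is the expected loss from using $\rho_c$ in place of the optimal rule. Thus $\Delta\ge0$, and $\Delta=0$ wherever both rules stop at once. For a deterministic time $t\in(r,1]$, formula \eqref{eq:markov} gives
\begin{equation}\label{eq:compare}
 \Delta(r,y)=\E_{(r,y)}\big[\Delta(t,S_t)\big]+\int_r^t\E_{(r,y)}\big[(f_b-f_c)(u,S_u)\big]\,\dd u.
\end{equation}
\emph{For $u>r$, the integrand has the same sign as $c(u)-b(u)$.} Indeed, it equals that sign times the expectation of $|h(u,S_u)|$ over the event that $|S_u|$ lies between $b(u)$ and $c(u)$, and $S_u$ has an everywhere positive density.

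If $c>b$ somewhere, then by continuity $c>b$ on an interval $[r,t]$ with $0<r<t<1$. At $y=c(r)$ both rules stop at once, so the left side of \eqref{eq:compare} is zero, while the right side is positive. Hence $c\le b$.

Now take $(r,y)=(0,0)$ and $t=1$. The left side of \eqref{eq:compare} is non-negative, $\Delta(1,\cdot)=0$, and the integrand is non-positive. The integrand therefore vanishes almost everywhere, and continuity gives $c=b$ on $[0,1]$. We have obtained Theorem 2.3 of \citet{JC}.

\begin{theorem}\label{thm:main}
Let $\xi$ be a non-degenerate symmetric prior with finite first moment. If $b$ is a continuous solution of \eqref{eq:integral} and $\rho_b$ is optimal in \eqref{eq:problem} from every state, then \eqref{eq:integral} has no other continuous solution.
\end{theorem}

\section{Conjugate normal priors}\label{sec:normal}
\citet[Section 3]{JC} reduce all normal priors to a single problem for a standard Brownian motion $(W_s)$ on the time interval $s\le-1$, with reward $(1+s^{-1})|y|$. Its boundary equation is
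\begin{equation}\label{eq:normal}
 (1+s^{-1})c(s)=\int_s^{-1}u^{-2}\,\E_{(s,c(s))}\Big[|W_u|\,\I\big(|W_u|\ge c(u)\big)\Big]\,\dd u,\qquad s\le-1.
\end{equation}
Take $h(s,y)=y$, let the horizon be $-1$, and replace $\dd u$ by $u^{-2}\dd u$ throughout Section \ref{sec:unique}. Then $U|h|$ is finite and $Uh=(1+s^{-1})h$, so the reward is again $|Uh|$. The same proof applies, with an arbitrary starting point $(s,0)$, $s<-1$, in its last paragraph. This gives the uniqueness assertion in their Theorem 3.1.

\begin{corollary}
A continuous solution of \eqref{eq:normal} whose stopping rule is optimal from every starting point is the only continuous solution of \eqref{eq:normal}.
\end{corollary}

\section{Removing the optimality assumption}\label{sec:verify}
Theorem \ref{thm:main} presupposes that the optimal rule is given by a continuous boundary satisfying \eqref{eq:integral}. One would also like to know that a solution is optimal without any prior information about the optimal rule. General verification results, such as Theorem 2.3 of \citet{CCMS}, require for this the further condition $V_c\ge G$. In Anscombe's model that condition holds automatically, because $h$ increases with $y$.

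\begin{theorem}\label{thm:verify}
Let $\xi$ be a non-degenerate symmetric prior with finite first moment. For every continuous solution $c$ of \eqref{eq:integral}, the rule $\rho_c$ is optimal in \eqref{eq:problem} from every state. Consequently, \eqref{eq:integral} has at most one continuous solution.
\end{theorem}

Appendix \ref{app:proof} contains the proof. It compares two parallel Brownian paths under a monotone running reward. This is a familiar device in optimal stopping; see \citet{KS} for the use of such a monotonicity condition in showing that a prescribed boundary is optimal.

\section{Discussion}\label{sec:discussion}

\subsection{On the use of a fixed time}
Lemma \ref{lem:reward} contains the first two steps of the standard proof. Applied to $b$, it also supplies the integral representation of the value function, so this representation is not needed as an input. No form of It\^o's formula is used, and nothing in Section \ref{sec:unique} is differentiated.

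The main saving concerns the last two steps. In the standard proof, the process is run once until it leaves the optimal stopping region and once until it enters it. Each time, one must then argue that the process, killed at a curved boundary, spends a positive amount of time in the set where the two regions differ, with positive probability. These two requirements appear as hypotheses (b)(i) and (b)(ii) in Theorem 2.5 of \citet{CCMS}. In Section \ref{subsec:compare}, both stopping times and both arguments about the killed process are gone. The two inequalities between $b$ and $c$ are read off from the one identity \eqref{eq:compare}, which involves only normal distributions at fixed times.

\subsection{Limitations and further research}
Like the original theorem, our results do not assert that a continuous solution exists. In view of Theorem \ref{thm:verify}, any construction of one would also solve the stopping problem.

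The comparison relies on the two stopping regions being nested at each time. This holds when a region is described by one function of time, as it is here. It need not hold when the upper and lower boundaries are separate unknowns, as in the asymmetric model of \citet[Section 6]{JC}, or for the multidimensional regions of \citet{CCMS}. We make no claim about these cases.

\appendix

\section{Proof of Theorem \ref{thm:verify}}\label{app:proof}
\begin{proof}
Put $k=h-f_c$ and $\Psi=Uk=(1-r)h-V_c$. By Lemma \ref{lem:reward}, $\Psi(r,y)=0$ for $y\ge c(r)$. For $0<u<1$, the function $k(u,\cdot)$ equals $2h(u,\cdot)$ on $(-\infty,-c(u)]$ and $h(u,\cdot)$ on $(-c(u),c(u))$. Since $h(u,\cdot)$ is increasing and is negative at $-c(u)$, it follows that $k(u,\cdot)$ is increasing on $(-\infty,c(u))$.

\medskip
\noindent\underline{Step 1 ($V_c\ge G$):}
Fix $r\in(0,1)$. We show in Appendix \ref{app:estimate} that
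\begin{equation}\label{eq:flat}
 m(d)\equiv\sup_{r\le u\le1}\big|\Psi(u,c(u)-d)\big|=o(d),\qquad d\downarrow0.
\end{equation}
Let $0<d\le1$ and $x+d\le c(r)$. Start $S$ at $(r,x)$ and let $\tau=\inf\{u\ge r:S_u+d\ge c(u)\}\wedge1$. Before $\tau$ we have $k(u,S_u)\le k(u,S_u+d)$. At $\tau$ we have $\Psi(\tau,S_\tau+d)=0$ and $\Psi(\tau,S_\tau)\le m(d)$. Applying \eqref{eq:markov} to the Brownian motions $S$ and $S+d$ and subtracting gives
\[
 \Psi(r,x)-\Psi(r,x+d)\le m(d).
\]
Given $y<c(r)$, take $d=(c(r)-y)/n$ with $n$ large, and sum over $x=y,y+d,\ldots,c(r)-d$. This yields $\Psi(r,y)\le n\,m(d)$, and the bound tends to zero by \eqref{eq:flat}. Thus $V_c(r,y)\ge(1-r)h(r,y)$ for all $y$. Since $V_c$ is even and $h$ is odd in $y$, we conclude that $V_c(r,y)\ge G(r,y)$. The same inequality holds at the origin and at time $1$, where $G=0$.

\medskip
\noindent\underline{Step 2 ($\rho_c$ is optimal):}
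For any state $(r,y)$ and any stopping time $\rho\in[r,1]$, step 1, formula \eqref{eq:markov} with $f_c\ge0$, and Lemma \ref{lem:reward} give in turn
\[
 \E_{(r,y)}\big[G(\rho,S_\rho)\big]\le\E_{(r,y)}\big[V_c(\rho,S_\rho)\big]\le V_c(r,y)=\E_{(r,y)}\big[G(\rho_c,S_{\rho_c})\big].
\]
Uniqueness now follows from Theorem \ref{thm:main}.
\end{proof}

\section{Details on the estimate \eqref{eq:flat}}\label{app:estimate}
Let $p_t$ be the $\mathcal N(0,t)$ density. For $r\le u<1$, write
\[
 \Psi(u,x)=\int_0^{1-u}g_{u,t}(x)\,\dd t,\qquad g_{u,t}(x)=\int k(u+t,z)\,p_t(z-x)\,\dd z.
\]
We have $|k|\le2\int|\delta|L_\delta\,\xi(\dd\delta)$ and
\[
 L_\delta(u+t,z)\,p_t(z-x)=L_\delta(u,x)\,p_t(z-x-\delta t),\qquad |p_t''(w)|\le\frac{w^2+t}{t^2}\,p_t(w).
\]
The Gaussian convolution defining $g_{u,t}$ therefore converges absolutely for all $x$, so it may be differentiated under the integral sign, and
\[
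 |g_{u,t}(x)|\le2\int|\delta|L_\delta(u,x)\,\xi(\dd\delta),\qquad
 |g_{u,t}''(x)|\le2\int|\delta|\Big(\delta^2+\frac2t\Big)L_\delta(u,x)\,\xi(\dd\delta).
\]
For $|x|\le R\equiv1+\max c$, we have $L_\delta(u,x)\le\exp(|\delta|R-\delta^2r/2)$. As $r>0$ and $t\le1$, the two bounds are then at most $K$ and $K/t$, for a constant $K$ independent of $u$, $t$ and $x$. Hence, for $0<d\le1$,
\[
 \big|g_{u,t}(c(u)-d)-2g_{u,t}(c(u))+g_{u,t}(c(u)+d)\big|\le K\min(4,d^2/t).
\]
Integrate over $t$ and use $\Psi(u,c(u))=\Psi(u,c(u)+d)=0$. Since also $\Psi(1,\cdot)=0$, the result is
\[
 m(d)\le K\int_0^1\min(4,d^2/t)\,\dd t=Kd^2\big(1+\ln(4/d^2)\big),
\]
which proves \eqref{eq:flat}.

\begin{thebibliography}{99}
\small

\bibitem[Anscombe(1963)]{Anscombe}
Anscombe, F.~J. (1963). Sequential medical trials. \emph{Journal of the American Statistical Association} 58, 365--383.

\bibitem[Carr et~al.(1992)]{CJM}
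Carr, P., Jarrow, R. and Myneni, R. (1992). Alternative characterizations of American put options. \emph{Mathematical Finance} 2, 87--106.

\bibitem[Chernoff and Petkau(1981)]{CP}
Chernoff, H. and Petkau, A.~J. (1981). Sequential medical trials involving paired data. \emph{Biometrika} 68, 119--132.

\bibitem[Christensen et~al.(2019)]{CCMS}
Christensen, S., Crocce, F., Mordecki, E. and Salminen, P. (2019). On optimal stopping of multidimensional diffusions. \emph{Stochastic Processes and their Applications} 129. Statements are numbered as in arXiv:1611.00959.

\bibitem[Christensen and Fischer(2021)]{CF}
Christensen, S. and Fischer, S. (2021). A new integral equation for Brownian stopping problems with finite time horizon. arXiv:2110.02655.

\bibitem[Christensen and Salminen(2013)]{CS}
Christensen, S. and Salminen, P. (2013). Riesz representation and optimal stopping with two case studies. arXiv:1309.2469.

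\bibitem[De~Angelis and Milazzo(2019)]{DM}
De~Angelis, T. and Milazzo, A. (2019). Optimal stopping for the exponential of a Brownian bridge. arXiv:1904.00075.

\bibitem[Jacka(1991)]{Jacka}
Jacka, S.~D. (1991). Optimal stopping and the American put. \emph{Mathematical Finance} 1(2), 1--14.

\bibitem[Jobj\"ornsson and Christensen(2018)]{JC}
Jobj\"ornsson, S. and Christensen, S. (2018). Anscombe's model for sequential clinical trials revisited. \emph{Sequential Analysis} 37. Statements are numbered as in arXiv:1712.05547.

\bibitem[Kim(1990)]{Kim}
Kim, I.~J. (1990). The analytic valuation of American options. \emph{Review of Financial Studies} 3, 547--572.

\bibitem[Kruse and Strack(2014)]{KS}
Kruse, T. and Strack, P. (2014). An inverse optimal stopping problem for diffusion processes. arXiv:1406.0209.

\bibitem[Pedersen and Peskir(2002)]{PP}
Pedersen, J.~L. and Peskir, G. (2002). On nonlinear integral equations arising in problems of optimal stopping. In \emph{Functional Analysis VII}, Various Publications Series 46, Aarhus, 159--175.

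\bibitem[Peskir(2005)]{Peskir}
Peskir, G. (2005). On the American option problem. \emph{Mathematical Finance} 15, 169--181.

\bibitem[Peskir and Shiryaev(2006)]{PS}
Peskir, G. and Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser, Basel.

\end{thebibliography}

\end{document}
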